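# Angle Patterns and the Complexity of the Re-entering Direction after Multiple Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

After $p$ central cuts, an analytic center cutting plane method must find a direction that re-enters the localization set. Péton and Vial bounded the cost of this task independently of the data when the cuts are pairwise acute or pairwise obtuse. We ask which other patterns of angles help, and by how much. The cuts are linearly independent and divided into a fixed number of families. A signed graph prescribes the angles allowed within and between families. Cost is counted in parallel rounds of exact rational operations, linear system solves and sign tests.

Every pattern falls into one of three classes. In the first, $O(\log^7p)$ rounds suffice. In the second, $O(\sqrt p\log p)$ rounds suffice, and the problem is equivalent to the one with arbitrary angles and polynomial condition number. These statements leave aside $p$ initial scalar square roots. In the third class, the problem is equivalent to the unrestricted one, and every algorithm needs $\Omega(\sqrt{p/\log p})$ rounds in the worst case.

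**keywords:** Cutting planes, multiple cuts, matrix scaling, signed graphs, parallel complexity

## 1 Introduction

When an oracle returns several cuts at an analytic center, the query point lies on the boundary of the new localization set. Goffin and Vial [5] re-enter this set along the direction that maximizes the product of the new slacks over Dikin's ellipsoid. The direction is obtained from a symmetric diagonal scaling of the Gram matrix $V$ of the cuts, a problem that Khachiyan and Kalantari [7] related to linear programming.

In the conic setting, Péton and Vial [13] deduce from [12] a bound of $O(p\log\omega p)$ Newton steps, where $\omega$ depends on the data. They remove $\omega$ when all angles are acute, and when all are obtuse. In the obtuse case $V$ is an M-matrix, and much more is now known. Vladu [14] lowered the dependence on the dimension to $\tilde O(p^{1/3})$. Liu, Sidford and Tu [9] reached a number of linear systems that is polylogarithmic in the dimension and the condition number. We know of no corresponding result for cuts that mix acute and obtuse angles.

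The two cases of [13] are the simplest members of a large collection. An oracle may return several families of cuts, with one kind of angle inside each family and one kind between each pair of families. We classify all such patterns, for linearly independent cuts and in the model of Section 2.3. The answer depends only on the closed walks of a signed graph:

- Two obtuse families that are acute to each other can be handled in polylogarithmically many rounds, even with any number of further cuts that are acute to all cuts.
- A third obtuse family, acute to the first two, makes the problem exactly as hard as a well-conditioned problem with arbitrary angles.
- If two families may meet at an acute angle and are also linked by a chain of obtuse angles, the pattern gives no help at all.

The acute case is also fragile. One extra cut, obtuse to all the others, already forces $\Omega(\sqrt{p/\log p})$ rounds.

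Several ingredients come from elsewhere. The graph conditions are Harary's balance [6] and Davis's clusterability [2], and our patterns resemble the matrix partitions of [4]. The lower bound follows Mulmuley's parametric method [10] and uses the tent map expansion of the square function [15]. The argument of [9] needs a linear term of a favorable sign, which is lost when a second family is present. We use instead an auxiliary routine for box constraints, given in Appendix A. It borrows iterative refinement from [1] and monotone reweighting from [3].

## 2 The Direction Finding Problem with Prescribed Angles

### 2.1 The scaling problem

Let $a_1,\dots,a_p$, $p\ge2$, be the new cuts, let $F''$ be the Hessian of the barrier at the query point, and put $V_{ij}=\langle [F'']^{-1}a_i,a_j\rangle$. Two cuts are *acute* if $V_{ij}\ge0$ and *obtuse* if $V_{ij}\le0$.

**Assumption 2.1** *The cuts are linearly independent, so $V$ is positive definite. We denote by $L\ge2$ a number such that $2^{-L}I\preceq V\preceq2^LI$.*

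By Theorem 3.1 of [13], the re-entering direction is $-p^{-1/2}[F'']^{-1}\sum_jx_j^*a_j$, where $x^*$ solves

$$G_V^*=\min_{x>0}\Big\{G_V(x)=\tfrac12\|x\|_V^2-\sum_j\log x_j\Big\}.\tag{2.1}$$

Here $\|x\|_V^2=x^TVx$. We write $\circ$ for the componentwise product and $e$ for the vector of ones. The minimizer satisfies $x^*\circ Vx^*=e$, hence $\|x^*\|_V^2=p$.

Put $\operatorname{gap}(x)=G_V(x)-G_V^*$ and $\phi(s)=s-1-\log s$. Expansion at $x^*$ gives

$$\operatorname{gap}(x)=\tfrac12\|x-x^*\|_V^2+\sum_j\phi(x_j/x_j^*).\tag{2.2}$$

Suppose that $r=x\circ Vx>0$. Linearizing the quadratic term at $x$ and minimizing coordinatewise gives

$$\operatorname{gap}(x)\le\sum_j\phi(r_j).\tag{2.3}$$

**Definition 2.1** *A solution of (2.1) is a point $x>0$ with $\operatorname{gap}(x)\le1/20$. The residual of $x$ is $\|x\circ Vx-e\|$.*

By (2.2), a solution is within a factor 2 of $x^*$ in each coordinate. By (2.3), a residual $\theta\le1/2$ gives a gap at most $\theta^2$.

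We recall the behavior of Newton's method [11, 13]. The Newton decrement $\lambda$ is at most the residual, and $\lambda-\log(1+\lambda)\le\operatorname{gap}(x)$. If $\lambda<1$, a full Newton step leaves a residual at most $\lambda^2$. Thus $O(1)$ Newton steps turn a solution into a point whose gap and residual are below any fixed constant.

### 2.2 Angle patterns

**Definition 2.2** *A pattern $T$ is a finite graph whose edges are positive or negative. Loops and parallel edges are allowed, and the vertices are called families. The matrix $V$ follows $T$ if each cut is assigned a family so that, whenever $i\ne j$ and $V_{ij}\neq0$, an edge with the sign of $V_{ij}$ joins the families of $i$ and $j$.*

The assignment is part of the input. The two cases of [13] consist of one family with a positive or a negative loop.

The *core* of $T$ is the subgraph induced by the families that meet a negative edge. A closed walk is *odd* if it traverses an odd number of positive edges.

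**Definition 2.3** *A pattern is of class I if its core has no odd closed walk. It is of class III if its core has a closed walk with exactly one positive edge. Otherwise it is of class II.*

We call $V$ *clustered* if the cuts are partitioned into groups, with obtuse angles inside each group and acute angles between groups.

**Lemma 2.1** *If $V$ follows a pattern of class I or II, then $V$ is clustered. In class I, all groups but at most two can be taken to be singletons.*

**Proof:** Each cut whose family is outside the core forms its own group. Since $T$ is not of class III, no positive edge of the core has both ends in one connected component of the negative edges. These components give the other groups.

In class I, choose a root in each connected component of the core. Color each family by the parity of the number of positive edges on a walk from its root. This is well defined. Negative edges preserve the color and positive edges change it, so the two colors give two groups. □

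### 2.3 Complexity of the patterns

We compute with exact real numbers. A *round* consists of polynomially many operations performed in parallel. Each is an arithmetic operation, a sign test, a matrix product or a matrix inversion, on matrices of polynomial size. A Newton step takes $O(1)$ rounds. Algorithms have full access to the entries of $V$ and need not resemble Newton's method.

Square roots are not primitive. Repeated squaring and bisection give $\sqrt a$ within a factor 2 in $O(\log(2+|\log a|))$ rounds, and Heron's iteration then converges quadratically.

The *well-conditioned problem* is (2.1) with arbitrary angles and $L=O(\log p)$. The implied constant is immaterial, since $V$ can be padded with an identity block. A *reduction* builds one instance of the target problem and converts any of its solutions into a solution of the original instance.

**Theorem 2.1** *Fix a pattern $T$, and consider (2.1) for positive definite matrices that follow $T$.*

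1. *In class I, a solution can be computed in $O(\log^7p+\log L)$ rounds.*
2. *In class II, a solution can be computed in $O(\sqrt p\log p+\log L)$ rounds. The problem reduces to the well-conditioned problem in $O(\log L)$ rounds. Conversely, the well-conditioned problem reduces to it in $O(1)$ rounds, with a polynomial increase of the dimension.*
3. *In class III, the problem with arbitrary angles reduces to it in $O(1)$ rounds, with the dimension multiplied by a constant. Every algorithm needs $\Omega(\sqrt{p/\log p})$ rounds on some instance with $L=O(p)$.*

The term $\log L$ pays only for $p$ initial square roots. The theorem follows from Lemma 2.1 and Theorems 3.1, 3.2, 4.1 and 5.1.

## 3 Clustered Cuts

### 3.1 A starting point

Let $V$ be clustered, and let $M$ be its block diagonal part with respect to the groups. Then $M$ is a *Stieltjes matrix*: it is positive definite with nonpositive off-diagonal entries. Such matrices have nonnegative inverses. Let $h_j$ be column $j$ of $M^{-1}$, and let $\sigma_j^2=(M^{-1})_{jj}$.

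**Lemma 3.1** *Let $x>0$ satisfy $x_i(Vx)_i=1$ for all $i$ in the group of $j$. Then*

$$\sigma_j/\|x\|_V\le x_j\le\sigma_j\|x\|_V.$$

**Proof:** The vector $h_j$ is nonnegative and supported in one group, so $\|h_j\|_V=\|h_j\|_M=\sigma_j$. Also $\|x\|_M\le\|x\|_V$, because $V-M$ has nonnegative entries. Hence $x_j=h_j^TMx\le\sigma_j\|x\|_V$. On the other hand,

$$\sigma_j^2/x_j\le\sum_i(h_j)_i/x_i=h_j^TVx\le\sigma_j\|x\|_V.\qquad\square$$

Diagonal rescaling of $V$ preserves angles and gaps. After $O(\log L)$ rounds we may therefore assume that $1/2\le\sigma_j\le1$ for all $j$. With $x^0=M^{-1}e=\sum_jh_j$, we then have

$$\frac1{2\sqrt p}\le x_j^*\le\sqrt p,\qquad \frac14\le x_j^0\le p,\qquad\|x^0\|_V\le p.\tag{3.1}$$

It follows that $G_V^*\ge\frac p2-\frac p2\log p$ and $\operatorname{gap}(x^0/\sqrt p)\le p\log4p$. This proves a common extension of the two special cases of [13].

**Corollary 3.1** *For every clustered $V$, the damped Newton method started at $x^0/\sqrt p$ finds a solution in $O(p\log p)$ steps.*

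### 3.2 Any number of groups

**Theorem 3.1** *For clustered $V$, problem (2.1) reduces in $O(\log L)$ rounds to a well-conditioned problem of the same dimension. It can be solved in $O(\sqrt p\log p+\log L)$ rounds.*

**Proof:** Let $\delta=c/p^2$ for a small constant $c$, and put

$$\tilde V=\big((V+\delta I)^{-1}+\delta I\big)^{-1}.$$

Its eigenvalues lie in $[\delta/2,1/\delta]$. If $\gamma=(V+\delta I)x$ and $y=x+\delta\gamma$, then $\tilde Vy=\gamma$.

Take first $x=x^*$. By (3.1), $y$ and $\gamma$ equal $x^*$ and $1/x^*$ up to componentwise factors $1+O(\delta p)$. Thus $y$ has residual $O(\delta p^{3/2})$ for $\tilde V$ and is a solution. Consequently every solution for $\tilde V$ is within a constant factor of $x^*$.

Now take any solution $y$ for $\tilde V$, refine it to residual $1/100$, and put $\gamma=\tilde Vy$. The numbers $y_j$, $\gamma_j$ and their reciprocals are $O(\sqrt p)$. Therefore $x=y-\delta\gamma$ and $Vx=\gamma-\delta x$ equal $y$ and $\gamma$ up to factors $1+O(\delta p)$. The residual of $x$ for $V$ is at most $1/5$, so $x$ is a solution.

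It remains to solve for $\tilde V$, which we do by standard path following. Suppose that $y>0$ has residual at most $1/4$ for $\tilde V+tI$. Then $t\|y\|^2\le2p$. For $t'=(1-\alpha)t$ with $\alpha=1/(8\lceil\sqrt p\rceil)$, the Newton decrement for $\tilde V+t'I$ is at most

$$\tfrac14+\alpha t\|y\|/\sqrt{t'}\le\tfrac12.$$

One Newton step restores the residual bound. We start from $y=e/\sqrt t$ with $t$ a polynomially large square, and stop when $t$ is polynomially small. The residual for $\tilde V$ is then at most $1/2$. This takes $O(\sqrt p\log p)$ steps. □

### 3.3 At most two groups that are not singletons

Let $B_1$ and $B_2$ be the two groups, possibly empty. Put $B=B_1\cup B_2$, and let $S$ be the set of singletons. The rows of $V$ indexed by $S$ are nonnegative. Given $x_S>0$, let $\bar x=(x_S,\bar x_B)$ minimize $G_V$ over the coordinates in $B$.

**Lemma 3.2** *If $\operatorname{gap}(\bar x)=O(p^2)$ and $\varepsilon$ is inverse polynomial in $p$, then $O(\log^6p)$ rounds give $x_B>0$ with $G_V(x_S,x_B)\le G_V(\bar x)+3\varepsilon$.*

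**Proof:** By (2.2), $\|\bar x\|_V=O(p)$. The cross terms between $S$ and $B$ are nonnegative, so $\|(x_S,0)\|_V=O(p)$ as well. By Lemma 3.1 and (3.1), both $\bar x_B$ and $x_B^0$ lie in $[1/\rho,\rho]^B$ for some $\rho=O(p)$. On this interval,

$$\log\frac\rho t=\frac{\rho-t}\rho+\int_t^\rho\frac{s-t}{s^2}\,ds.$$

Take a uniform grid $1/\rho=t_0<\dots<t_N=\rho$, and replace $s^{-2}$ by $t_k^{-2}$ on $(t_{k-1},t_k]$. This lowers the right-hand side by at most $\rho^6/N$, which is at most $\varepsilon/p$ for a polynomial $N$. With $c_k=t_k^{-2}-t_{k+1}^{-2}>0$, the new expression is

$$\frac{\rho-t}\rho+\frac{(\rho-t)^2}{2\rho^2}+\sum_{k=1}^{N-1}\ \min_{t_k\le\xi_k\le\rho}\frac{c_k}2(\xi_k-t)^2.\tag{3.2}$$

Substitute (3.2) for $\log(\rho/x_j)$ for each $j\in B$, with separate variables $\xi_{jk}$. We obtain a strictly convex quadratic function $q(x_B,\xi)$, to be minimized over a box. Change the signs of the variables $x_j$ and $\xi_{jk}$ with $j\in B_2$. The Hessian of $q$ then becomes a Stieltjes matrix.

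Normalize $q$ to be $\frac12\|(x_S,x_B)\|_V^2$ plus the terms from (3.2). It is at least $-p/2$ on the whole space. At $x_B=x_B^0$, with the best feasible $\xi$, it is $O(p^2)$. Lemma A.3 therefore finds an $\varepsilon$-minimizer over the box in $O(\log^6p)$ rounds. Its $x_B$ part has the required accuracy. □

**Theorem 3.2** *If $V$ is clustered and all groups but at most two are singletons, a solution can be computed in $O(\log^7p+\log L)$ rounds.*

**Proof:** Start from $x_S=x_S^0$, so that $\operatorname{gap}(\bar x)=O(p^2)$. Let $r=\bar x\circ V\bar x$. Then $r_B=e$ and $r_S>0$. We apply the symmetric scaling update of [8] to the coordinates in $S$ only.

Multiply each $x_j$, $j\in S$, by some $y_j>0$, keeping $\bar x_B$ fixed. The rows in $S$ are nonnegative, $y_iy_j\le(y_i^2+y_j^2)/2$, and $y_j-1\le(y_j^2-1)/2$. Hence $G_V$ changes by at most

$$\sum_{j\in S}\Big[\frac{r_j(y_j^2-1)}2-\log y_j\Big]=\frac12\sum_{j\in S}\big[\phi(r_jy_j^2)-\phi(r_j)\big].\tag{3.3}$$

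Compute $x_B$ by Lemma 3.2. The analogue of (2.2) for the minimization over $B$ shows that $x_j=(1+O(\sqrt\varepsilon))\bar x_j$. Since the rows in $S$ are nonnegative, we know each $r_j$ to relative accuracy $O(\sqrt\varepsilon)$.

For $j\in S$ we have $V_{jj}=\sigma_j^{-2}\in[1,4]$, so $x_j^2\le r_j\le2x_j\|\bar x\|_V$. Together with (2.2) and (3.1), this gives $|\log r_j|=O(p^2)$. Thus $O(\log p)$ rounds produce $y_j$ with $r_jy_j^2=1+O(\sqrt\varepsilon)$.

By (3.3) and (2.3), the new point $\bar x'$ satisfies

$$\operatorname{gap}(\bar x')\le\tfrac12\operatorname{gap}(\bar x)+O(p\varepsilon).$$

Take $\varepsilon$ to be a small constant times $1/p$. The gap remains $O(p^2)$ throughout. After $O(\log p)$ updates, a last application of Lemma 3.2 returns a solution. □

## 4 Embedding Arbitrary Cuts in a Pattern

**Theorem 4.1** *If $T$ is of class III, problem (2.1) with arbitrary angles reduces in $O(1)$ rounds to an instance that follows $T$, has dimension $O(p)$, and has parameter $O(L+\log p)$ in place of $L$. If $T$ is of class II, the well-conditioned problem reduces in $O(1)$ rounds to an instance of polynomial dimension that follows $T$.*

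The idea is to carry a copy of each variable along an odd closed walk of the core. In class III we choose a walk with exactly one positive edge.

Rotate the walk so that its last edge is positive. Then prefix it with a round trip along a negative edge at its first family. We obtain a walk $s_0,s_1,\dots,s_\ell,s_0$ whose first edge is negative and whose last edge is positive.

Call position $k\in\{0,\dots,\ell\}$ *reflected* if the first $k$ edges include an odd number of positive ones. Positions $0$, $1$ and $\ell$ are not reflected, and in class III no position is. Let $m$ be the number of unreflected positions.

Introduce $n=(\ell+1)p$ variables $z_{jk}$, and let $x_j$ be the mean of $z_{jk}$ over the unreflected $k$. Set $k(i,i)=0$. For $i\ne j$, set $k(i,j)=1$ if $V_{ij}<0$, and $k(i,j)=\ell$ otherwise. Define

$$D(z)=\sum_j\sum_{k<\ell}(z_{jk}-z_{j,k+1})^2,\qquad\Phi(z)=KD(z)+m\sum_{i,j}V_{ij}\,z_{i0}\,z_{j,k(i,j)}.$$

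Fix $\varepsilon=1/200$ and $\delta=\varepsilon/p$. Put

$$a=m\sum_{i,j}|V_{ij}|,\qquad\mu=\frac m{\operatorname{tr}V^{-1}},\qquad K=1+a\ell+\frac{a^2\ell}{\delta\mu}.$$

**Lemma 4.1** *For all $z$, we have $\Phi(z)\ge(1-\delta)m\|x\|_V^2+D(z)$ and $\|z\|^2\le2n(\|x\|^2+\ell D(z))$.*

**Proof:** By the Cauchy–Schwarz inequality, $|z_{jk}-x_j|\le\sqrt{\ell D}$. This gives the second claim. It also shows that each product $z_{i0}z_{jk}$ differs from $x_ix_j$ by at most $2\|x\|\sqrt{\ell D}+\ell D$. The first claim follows from

$$2a\|x\|\sqrt{\ell D}\le\delta\mu\|x\|^2+\frac{a^2\ell D}{\delta\mu},\qquad\mu\|x\|^2\le m\|x\|_V^2.\qquad\square$$

In particular, $\Phi$ is positive definite, with eigenvalues between $2^{-O(L+\log p)}$ and $2^{O(L+\log p)}$.

**Proof of Theorem 4.1:** In each class we build a matrix $V'$ that follows $T$. We show that a point with gap at most $\varepsilon$ for $V'$ yields $x>0$ with

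$$\operatorname{gap}(x)\le3\varepsilon+\delta\|x\|_V^2.\tag{4.1}$$

This suffices. Indeed (2.2) gives $\|x\|_V^2\le4\operatorname{gap}(x)+2p$, so (4.1) implies $\operatorname{gap}(x)\le1/20$.

**Class III.** Let $V'$ be the matrix of $\Phi$, and assign $z_{jk}$ to family $s_k$. Negative off-diagonal entries occur only between consecutive positions, and positive ones only between positions $0$ and $\ell$. Hence $V'$ follows $T$.

The choice $z_{jk}=x_j^*$ gives $G_{V'}^*\le mG_V^*$. Lemma 4.1 and the concavity of the logarithm give

$$G_{V'}(z)\ge m\big[G_V(x)-\tfrac\delta2\|x\|_V^2\big].$$

This proves (4.1).

**Class II.** Here $L=O(\log p)$. Thus $K$, $\|x^*\|$ and the ratio $\|z\|^2/\Phi(z)$ are polynomially bounded. For a large number $R$, put $y_{jk}=R-z_{jk}$ at reflected positions and $y_{jk}=z_{jk}$ elsewhere.

A term of $D$ becomes $(y_{jk}-y_{j,k+1})^2$ along a negative edge, and $(y_{jk}+y_{j,k+1}-R)^2$ along a positive edge. The other terms of $\Phi$ involve only unreflected positions. Therefore

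$$\tfrac12\Phi(z)=\tfrac12y^TQy-b^Ty+\text{constant},$$

where $Q$ follows $T$, has the same eigenvalues as $\Phi$, and $0\le b\le2KRe$.

The linear term is now produced by additional cuts. For each index $u=(j,k)$, add $N$ variables $\tau_{u1},\dots,\tau_{uN}$. Assign them to a family joined to $s_k$ by a negative edge, which exists because $s_k$ is in the core. Let $V'$ be the matrix of the form

$$y^TQy+\sum_{u,\nu}\Big(\tau_{u\nu}^2-\frac{2b_u}Ny_u\tau_{u\nu}\Big).$$

It follows $T$. Its Schur complement on $y$ is $Q-\operatorname{diag}(b_u^2/N)$, so it is positive definite for a polynomially large $N$.

From $-\log\tau\ge1-\tau$ we obtain, for every $\beta$,

$$\tfrac12\tau^2-\log\tau-\beta\tau\ge\tfrac12-\beta-\tfrac12\beta^2.$$

Apply this with $\beta=b_uy_u/N$. For a constant $C$,

$$G_{V'}(y,\tau)\ge C+\tfrac12\Phi(z)-\sum_{\text{unreflected}}\log z_{jk}-\sum_{\text{reflected}}\log\Big(1-\frac{z_{jk}}R\Big)-\frac{2K^2R^2}N\|y\|^2.\tag{4.2}$$

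When $\tau=e$, equality holds with the last term omitted. Taking $z_{jk}=x_j^*$ and $R$ polynomially large gives $G_{V'}^*\le C+mG_V^*+\varepsilon$.

At an arbitrary positive point $(y,\tau)$, use $-\log(1-s)\ge s$ and $\|y\|^2\le2nR^2+2\|z\|^2$. The last two terms of (4.2) are together at least

$$-\frac{\sqrt n}R\|z\|-\frac{4K^2R^2}N\big(nR^2+\|z\|^2\big).$$

This is at least $-\varepsilon-\frac\delta2\Phi(z)$ if first $R$, and then $N$, are chosen polynomially large. Lemma 4.1 and the concavity of the logarithm now give

$$G_{V'}(y,\tau)\ge C-\varepsilon+m\big[G_V(x)-\delta\|x\|_V^2\big].$$

Comparison with the upper bound on $G_{V'}^*$ proves (4.1). □

## 5 A Lower Bound

We construct a one-parameter family of instances whose solution oscillates exponentially often. For $t\in[0,1]$, consider nonnegative variables $\tau$ and $z_k,a_k,b_k$, $1\le k\le n$. Write $z_0=t\tau$, and impose

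$$z_k+a_k=2z_{k-1},\qquad z_k+b_k=2\tau-2z_{k-1},\qquad\sum_{k=1}^n4^{-k}z_k=(t-t^2)\tau.\tag{5.1}$$

Add one more nonnegative variable $\xi$, and the equation $K(\text{sum of the other variables}-\xi)=0$.

Write the whole system as $H(t)x=0$. The entries of $H(t)$ are polynomials of degree at most 2 in $t$. Choose the integer $K=n^{O(1)}$ so large that all negative entries of $H(t)^TH(t)$ lie in the row and column of $\xi$, for every $t\in[0,1]$.

**Lemma 5.1** *Let $t=j/2^{n+1}\in[0,1]$ with $j$ an integer. If $j$ is even, then $H(t)v=0$ for some $v\ge0$, $v\ne0$. If $j$ is odd, then $\|x\|_\infty\le2^{Cn}\|H(t)x\|_\infty$ for all $x\ge0$, where $C$ is an absolute constant.*

**Proof:** Take $\tau=1$. Let $f(z)=\min(2z,2-2z)$ and $\psi(z)=z-z^2$. The first two equations of (5.1) say that $0\le z_k\le f(z_{k-1})$.

We have $4\psi(z)=f(z)+\psi(f(z))$, and $s+\psi(s)$ is strictly increasing on $[0,1]$. Hence $4\psi(z_{k-1})\ge z_k+\psi(z_k)$, with equality only if $z_k=f(z_{k-1})$. Summing gives

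$$\psi(t)\ge\sum_k4^{-k}z_k+4^{-n}\psi(z_n).$$

So the last equation of (5.1) holds exactly when each $z_k$ is the $k$-th iterate of $f$ at $t$, and $z_n\in\{0,1\}$. This is possible exactly when $2^nt$ is an integer.

For odd $j$, the minimum of $\|H(t)x\|_\infty$ over $x\ge0$ with $\tau=1$ is thus the positive value of a linear program of size $O(n)$. After clearing denominators, all but $O(1)$ of its rows have norm $O(1)$, and the remaining rows have norm $2^{O(n)}$. By Cramer's rule and Hadamard's inequality, the value is at least $2^{-O(n)}$. By homogeneity, $\tau\le2^{O(n)}\|H(t)x\|_\infty$ for all $x\ge0$.

Finally, adding the first two equations of (5.1) and using the equation for $\xi$ shows that $\|x\|_\infty=O(n)(\tau+\|H(t)x\|_\infty)$. □

**Theorem 5.1** *Every algorithm for (2.1) needs $\Omega(\sqrt{p/\log p})$ rounds on some instance with $L=O(p)$. This remains true if the inputs are restricted to follow a fixed pattern of class III. It also remains true if all cuts but one are required to be pairwise acute.*

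**Proof:** By padding, assume that $p=3n+2$. Put

$$V(t)=H(t)^TH(t)+\varepsilon I,\qquad\varepsilon=\frac{2^{-2Cn}}{25p}.$$

Then $L=O(p)$, and all cuts but one are pairwise acute.

Let $t=j/2^{n+1}$. For even $j$, the vector $v$ of Lemma 5.1 satisfies

$$\sum_iv_i/x_i^*=v^TV(t)x^*=\varepsilon\sum_iv_ix_i^*.$$

Hence $\|x^*\|_\infty\ge\varepsilon^{-1/2}=5\cdot2^{Cn}\sqrt p$. For odd $j$, the identity $\|x^*\|_{V(t)}^2=p$ gives $\|x^*\|_\infty\le2^{Cn}\sqrt p$. A solution is within a factor 2 of $x^*$. Comparing its coordinates with a fixed threshold therefore reveals the parity of $j$.

Run an algorithm, followed by these comparisons, on $V(t)$ for all $t\in[0,1]$. We claim that after $k$ rounds, $[0,1]$ splits into $I_k$ intervals, single points included, with two properties. On each interval all sign tests so far have constant outcomes. On each interval every computed number is a rational function of $t$, of degree at most $4P^k$, where $P=p^{O(1)}$.

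Indeed, by Cramer's rule a round multiplies degrees by a polynomial factor. Each of its at most $P$ sign tests cuts an interval at no more than $4P^k$ points. This proves the claim, with

$$I_{k+1}\le(8P^{k+1}+1)I_k,\qquad\text{hence}\qquad\log I_k=O(k^2\log p).$$

At termination, consecutive points $j/2^{n+1}$ must lie in different intervals. So $I_k>2^{n+1}$, and $k=\Omega(\sqrt{p/\log p})$.

Theorem 4.1 transfers the bound to every pattern of class III. □

## 6 Conclusion

For linearly independent cuts, the closed walks of the pattern determine what the angles are worth in computing the re-entering direction. Class I contains both special cases of [13] and admits polylogarithmically many rounds. Class II is worth exactly as much as a polynomial bound on the condition number. Class III is worth nothing, and there the number of rounds is provably at least a power of $p$.

We prove no lower bound for class II beyond its equivalence with the well-conditioned problem. The instances of Section 5 are exponentially ill-conditioned, so that argument does not reach this class. We have not tried to optimize the exponent 7. Our rounds allow dense inversions, so we do not claim the nearly linear work obtained in [9] for the obtuse case. All bounds concern the direction finding problem, and not the subsequent computation of the analytic center.

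## References

[1] L. Chen, R. Peng and D. Wang. "2-norm flow diffusion in near-linear time", *Proceedings of FOCS*, (2021).

[2] J.A. Davis. "Clustering and structural balance in graphs", *Human Relations*, **20**, pp. 181–187, (1967).

[3] A. Ene and A. Vladu. "Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares", *Proceedings of ICML*, (2019).

[4] T. Feder, P. Hell, S. Klein and R. Motwani. "List partitions", *SIAM Journal on Discrete Mathematics*, **16**, pp. 449–478, (2003).

[5] J.-L. Goffin and J.-Ph. Vial. "Multiple cuts in the analytic center cutting plane method", *SIAM Journal on Optimization*, **11**, pp. 266–288, (2000).

[6] F. Harary. "On the notion of balance of a signed graph", *Michigan Mathematical Journal*, **2**, pp. 143–146, (1953).

[7] L. Khachiyan and B. Kalantari. "Diagonal matrix scaling and linear programming", *SIAM Journal on Optimization*, **2**, pp. 668–672, (1992).

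[8] P.A. Knight, D. Ruiz and B. Uçar. "A symmetry preserving algorithm for matrix scaling", *SIAM Journal on Matrix Analysis and Applications*, **35**, pp. 931–955, (2014).

[9] C.-H. Liu, A. Sidford and T.-W. Tu. "Near-optimal parallel M-matrix scaling", arXiv:2610.22302, (2026).

[10] K. Mulmuley. "Lower bounds in a parallel model without bit operations", *SIAM Journal on Computing*, **28**, pp. 1460–1509, (1999).

[11] Yu. Nesterov and A. Nemirovski. "Interior-Point Polynomial Algorithms in Convex Programming", SIAM, Philadelphia, (1994).

[12] Yu. Nesterov and J.-Ph. Vial. "Augmented self-concordant barriers and nonlinear optimization problems with finite complexity", *Mathematical Programming*, **99**, pp. 149–174, (2004).

[13] O. Péton and J.-Ph. Vial. "Multiple cuts with a homogeneous analytic center cutting plane method", manuscript, HEC/Logilab, University of Geneva, (2001).

[14] A. Vladu. "Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices", *Proceedings of STOC*, arXiv:2504.20619, (2025).

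[15] D. Yarotsky. "Error bounds for approximations with deep ReLU networks", *Neural Networks*, **94**, pp. 103–114, (2017).

## A Quadratic Problems with a Stieltjes Matrix

This appendix supplies the routine used in Lemma 3.2. Let $Q$ be an $n\times n$ Stieltjes matrix and let $g(z)=d^Tz-\frac12z^TQz$. Assume that $\max_{R^n}g\le\Gamma$. Let $0<\varepsilon\le\Gamma$ and $\Lambda=\log(3n\Gamma/\varepsilon)$.

Write $\vee$ and $\wedge$ for the componentwise maximum and minimum. The signs of the entries of $Q$ give

$$g(z\vee z')+g(z\wedge z')\ge g(z)+g(z').\tag{A.1}$$

For $w\ge0$, put $g_w(z)=g(z)-\frac12\sum_iw_iz_i^2$. Let $z(w)$ maximize $g_w$ over $z\ge0$, with value $E(w)\ge0$. Three properties hold for $w'\ge w$:

- **(a)** $z(w')\le z(w)$.
- **(b)** $E(w)-E(w')\ge\frac12\sum_i(w_i'-w_i)z_i(w')^2$.
- **(c)** $\frac12w_iz_i(w)^2\le E(w)\le\Gamma$.

For (a), write $z=z(w)$ and $z'=z(w')$. By (A.1), $g_w(z\vee z')+g_{w'}(z\wedge z')\ge E(w)+E(w')$, so $z\wedge z'=z'$ by uniqueness. For (b), evaluate $g_w$ at $z'$. For (c), optimality along the ray through $z$ gives $E(w)=\frac12z^T(Q+\operatorname{diag}w)z$.

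Set $J=\max\{5,\lceil\log_2(\Gamma/\varepsilon)\rceil\}$, $\eta=\varepsilon/(8nJ)$ and $\Omega=\max\{g(z):0\le z\le e\}$.

**Lemma A.1** *Suppose that an oracle returns, for any $w\ge\eta e$, a point $\tilde z\ge0$ with $g_w(\tilde z)\ge E(w)-\eta/2$. Then $O(\Lambda^2)$ calls produce an answer $\tilde z\le35e$. If $\Omega\ge\varepsilon$, this answer satisfies $g(\tilde z/35)\ge\Omega/140$.*

**Proof:** By strong concavity, $\|\tilde z-z(w)\|_\infty\le1$ at every call. Start with $w=0$, and perform one stage for each $\lambda=2^J,2^{J-1},\dots,32$.

A stage begins with $v^0=\eta e$ and $S_{-1}=\{1,\dots,n\}$. At step $t=0,1,\dots$, call the oracle at $w+v^t$ and put

$$S_t=\{i\in S_{t-1}:\tilde z_i>\lambda+1\}.$$

If $S_t$ is empty, replace $w$ by $w+v^t$ and end the stage. Otherwise obtain $v^{t+1}$ from $v^t$ by doubling the coordinates in $S_t$.

For $i\in S_t$ we have $v_i^t=2^t\eta$ and $z_i(w+v^t)>\lambda$. By (c), a stage has $O(\Lambda)$ steps. By (a), it ends with $z(w)\le(\lambda+2)e$. Hence the last answer of the last stage is at most $35e$.

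For $t\ge1$, property (b) and the inclusion $S_t\subseteq S_{t-1}$ give

$$E(w+v^{t-1})-E(w+v^t)\ge\frac{\lambda^2}4\sum_{i\in S_t}v_i^t=\frac{\lambda^2}4\sum_i(v_i^{t+1}-v_i^t).$$

So a stage that starts at $w$ adds total weight at most $2n\eta+4E(w)/\lambda^2$.

Assume now that $\Omega\ge\varepsilon$. We claim that $E(w)\le3\lambda\Omega$ at the start of each stage. This holds initially by the choice of $J$. At the end of a stage, $z(w)\le\frac32\lambda e$. Concavity and $g(0)=0$ then give $E(w)\le g(z(w))\le\frac32\lambda\Omega$, which is the claim for $\lambda/2$.

The final weights therefore satisfy

$$\sum_iw_i\le2nJ\eta+\sum_\lambda\frac{12\Omega}\lambda\le\frac\varepsilon4+\frac{3\Omega}4\le\Omega.$$

Thus $E(w)\ge\Omega-\frac12\sum_iw_i\ge\Omega/2$, and $g(\tilde z)\ge\Omega/4$. Concavity completes the proof. □

**Lemma A.2** *An $\varepsilon$-maximizer of $g$ over $z\ge0$ can be computed in $O(\Lambda^3)$ rounds.*

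**Proof:** We maintain $y\ge0$ with $r=Qy-d\ge0$. To start, let $y^u=Q^{-1}d$, and put

$$r_j=\frac{\max(0,-y_j^u)}{(Q^{-1})_{jj}},\qquad y=y^u+Q^{-1}r.$$

Then $y\ge0$, because $Q^{-1}$ is nonnegative. Moreover $|y_j^u|^2\le2\Gamma(Q^{-1})_{jj}$. Hence $\|r\|_{Q^{-1}}\le n\sqrt{2\Gamma}$, and $\max_{R^n}g-g(y)\le n^2\Gamma$.

Since $r\ge0$, we have $g(y\vee z(0))\le g(y)$. By (A.1) and uniqueness, $z(0)\le y$. The gain that remains available is therefore

$$\max\{r^T\Delta-\tfrac12\Delta^TQ\Delta:0\le\Delta\le y\}.$$

Delete the coordinates with $y_i=0$ and substitute $\Delta=y\circ z$. This is the problem of Lemma A.1, with $n^2\Gamma$ in place of $\Gamma$ and a nonnegative linear term. The unconstrained maximizer of each $g_w$ is then nonnegative, so one linear system provides an exact oracle.

Replace $y$ by $y-\Delta$, where $\Delta=y\circ\tilde z/35$. On the retained coordinates, the linear system gives $(Q\Delta)_i\le r_i/35$. On the deleted coordinates, $(Q\Delta)_i\le0$. Both invariants are thus preserved.

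The value $g(y)$ does not decrease, and the remaining gain shrinks by a factor $139/140$ as long as it is at least $\varepsilon$. Hence $O(\Lambda)$ repetitions suffice. □

**Lemma A.3** *Let $q$ be a quadratic function with a Stieltjes Hessian $Q$. Let $y$ be a point of a bounded box, with $q(y)-\min_{R^n}q\le\Gamma$. An $\varepsilon$-minimizer of $q$ over the box can be computed in $O(\Lambda^6)$ rounds.*

**Proof:** Write the displacement from $y$ to the minimizer as $\Delta^+-\Delta^-$, where $\Delta^\pm\ge0$ have disjoint supports. Then $(\Delta^+)^TQ\Delta^-\le0$. The decrease of $q$ along the whole displacement is therefore at most the sum of the decreases along $\Delta^+$ and $-\Delta^-$. At least half of the remaining gain is thus available by moving only upward, or only downward.

For each of these two moves, delete the coordinates that cannot move and scale the others by their distance to the bound. This gives the problem of Lemma A.1, which we solve with tolerance $\varepsilon/2$. Lemma A.2 implements its oracle in $O(\Lambda^3)$ rounds.

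Take the better of the two steps, provided that it decreases $q$. The remaining gain shrinks by a factor $279/280$ as long as it is at least $\varepsilon$. There are $O(\Lambda)$ such steps, each taking $O(\Lambda^5)$ rounds. □
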